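# A Stochastic Primal-Dual Method for Dense Sharp Linear Programs with Nuclear-Norm Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a standard-form linear program (LP) with $m$ constraints and $n\ge m$ variables that is $\alpha$-sharp on a ball around the starting point. We give a stochastic primal-dual method that, with high probability, uses
$$\widetilde{\mathcal O}\big(mn+m\|A\|_*/\alpha\big)$$
operations per bit of accuracy, where $\|A\|_*$ is the sum of the singular values of the constraint matrix. The method works in exact real arithmetic and is given bounds on $\alpha$, $\|A\|_*$ and the initial distance to optimality. Up to logarithmic factors, the number of variables no longer multiplies the condition number. On dense matrices, this improves the condition-dependent term $m\sqrt n\,\|A\|_F/\alpha$ of accelerated variance reduction by a factor of at least $\sqrt{n/m}$, and by more when the singular values decay. The main tool is a momentum scheme whose trajectory has small quadratic variation at every time scale. The method does not exploit sparsity.

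## 1 Introduction

First-order methods have become a serious alternative to the simplex and interior-point methods for large LPs. They work with the primal-dual formulation
$$\min_{x\ge 0}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=y^TAx+c^Tx-b^Ty,\qquad A\in\mathbb R^{m\times n},\quad m\le n. \tag{1}$$
Applegate, Hinder, Lu and Lubin [2] showed that (1) is sharp on bounded sets, and that restarts turn sharpness into fast linear convergence. Lu and Yang [1] then asked how much work can be saved by replacing matrix-vector products with vector operations. They combined restarts with variance reduction.

For a sharpness constant $\alpha$, write
$$\kappa_2=\frac{\|A\|_2}{\alpha},\qquad \kappa_F=\frac{\|A\|_F}{\alpha},\qquad \kappa_*=\frac{\|A\|_*}{\alpha},\qquad\text{so that}\qquad \kappa_*\le\sqrt m\,\kappa_F\le m\kappa_2 .$$
In the known bounds that are linear in a condition number, that number is multiplied by a power of the larger dimension $n$ (Table 1). For least squares this factor is avoidable, because a small sample of the data preconditions the whole problem. For LP the columns that matter change along the trajectory, and finding them appears to require repeated passes over $A$.

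We show that the factor is avoidable for LP too, and that the Frobenius norm can be replaced by the nuclear norm.

| Algorithm | Operations per bit of accuracy |
|---|---|
| Deterministic restarts [2] | $mn\,\kappa_2$ |
| RsEGM with row-column sampling [1] | $mn+n\sqrt m\,\kappa_F$ |
| Proximal point steps solved by accelerated column sampling [6, 7] | $mn+m\sqrt n\,\kappa_F$ |
| Interior-point method [12] | $mn+m^{2.5}$ |
| **This paper** | $mn+m\,\kappa_*\ \le\ mn+m\sqrt m\,\kappa_F$ |

*Table 1: Cost of solving (1) with dense $A$, without logarithmic factors.*

Lu and Yang also state the bound $\mathrm{nnz}(A)+\sqrt{\mathrm{nnz}(A)}\,\kappa_F$ for an entry-sampling oracle (their Oracle IV). We omit it because its derivation has a gap. It uses $\mathbb E\|F_\xi(z)\|^2=\|A\|_F^2\|z\|^2$, whereas summing over both indices gives
$$\mathbb E\|F_\xi(z)\|^2=\|A\|_F^2\Big(\sum_i \mathrm{nnz}(A_{i\cdot})y_i^2+\sum_j \mathrm{nnz}(A_{\cdot j})x_j^2\Big).$$
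For dense $A$, the corrected constant gives the second row of Table 1.

Our method rests on three ideas.

*Smoothing.* We add a weak logarithmic barrier to each proximal subproblem. Every column then has a local scale on which its slack must be known.

*Multiscale momentum.* We couple each iterate to all earlier ones, with weights decaying like the inverse square of the lag. This keeps the accelerated rate. It also bounds the movement of the slacks at all time scales, so a typical column changes its scale only polylogarithmically often. Sketches detect these changes.

*Multiscale variance reduction.* We sample gradient increments over dyadic time intervals. The noise at each time scale costs an effective dimension of the problem, and the nuclear norm bounds the total.

### 1.1 Summary of Contributions

(i) Under Assumptions 1 and 2, we solve (1) in $\widetilde{\mathcal O}(mn+m\kappa_*)$ operations per bit of accuracy (Theorem 1). The cost is nearly linear in the size of a dense input whenever $\kappa_*\le n$.

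(ii) We prove the analogous bound for $\ell_2$-regularized squared-hinge minimization with at least as many terms as dimensions (Theorem 2).

(iii) We give an accelerated stochastic iteration for sums of self-concordant scalar losses that controls the divergence between iterates at every lag (Proposition 2).

These are complexity results, and the hidden logarithmic factors are large. Existing methods can be faster on sparse matrices. The interior-point bound is at least as good when $n\ge m^{3/2}$ or $\kappa_*\ge m^{3/2}$. We do not prove a matching lower bound.

### 1.2 Assumptions

**Assumption 1.** The set $\mathcal Z^*$ of saddle points of (1) is nonempty. We are given $z^0\in\mathcal Z=\mathbb R^n_+\times\mathbb R^m$ and positive numbers $R_0,\alpha,\kappa$ such that:

(i) $\mathrm{dist}(z^0,\mathcal Z^*)\le R_0$;

(ii) problem (1) is $\alpha$-sharp on $W_{3R_0}(z^0)$;

(iii) $\|A\|_*/\alpha\le\kappa$.

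**Assumption 2.** Exact real arithmetic, comparisons, square roots, logarithms and uniform random numbers have unit cost.

By [2, Lemma 5], (ii) always holds with $1/\alpha=H\sqrt{1+4(\|z^0\|+3R_0)^2}$, where $H$ is the Hoffman constant of the KKT system. In (iii) one can always take $\kappa=\sqrt m\,\kappa_F$.

### 1.3 Related Literature

**Stochastic primal-dual methods.** The method of [1] restarts the variance-reduced extragradient method [3]. Coordinate methods for LP and matrix games appear in [4, 5]. Accelerated finite-sum methods [6, 7] need about $n+\sqrt n\,\kappa_F$ column operations for a proximal step on (1). The second term can be refined to $\sum_j\|A_{\cdot j}\|/\alpha$, which is never below $\kappa_*$. The factor $\sqrt n$ is optimal for black-box finite sums in high dimension [8]. Our method is outside that model because it stores linear combinations of columns.

**Linear systems.** Agarwal et al. [9] replaced the number of samples by the dimension for least squares, and for losses whose curvature is bounded above and below. Bounds in terms of averaged singular values are known for linear systems [10, 11], where they can be stronger than ours. These arguments need a Hessian that is fixed up to a bounded factor. Sign constraints destroy this property.

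**Interior-point methods.** Dense LPs can be solved in $\widetilde{\mathcal O}(mn+m^{2.5})$ time [12], and in matrix multiplication time [15, 16]. We borrow sketch-based tracking of slacks over dyadic intervals, and sketch-based sampling, from [12, 13, 14]. Those works control the slacks by staying near the central path. Our iterates need not be near it.

**Other tools.** The outer loop is the proximal point method [17], and the smoothing is that of Chen and Harker [18]. Gradient extrapolation is due to Popov [19], and tree-structured variance reduction appears in [20]. Our test sequence is a noncausal Zames–Falb multiplier [21]; see [22] for such multipliers in optimization. Leverage scores are computed following [23, 24].

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $W_r(z)=\{\hat z\in\mathcal Z:\|\hat z-z\|\le r\}$. The Bregman divergence is $D_F(y',y)=F(y')-F(y)-\nabla F(y)^T(y'-y)$. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides powers of the logarithms of the dimensions and of the nuclear-norm bound.

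## 2 Preliminaries

### 2.1 Sharpness and Proximal Steps

**Definition 1** ([2]). Problem (1) is *$\alpha$-sharp* on $S$ if, for all $z\in S$ and $0<r\le\mathrm{diam}(S)$,
$$\alpha\,\mathrm{dist}(z,\mathcal Z^*)\le\rho_r(z):=\frac1r\max_{\hat z\in W_r(z)}\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y)\}.$$

The proximal step from $\bar z=(\bar x,\bar y)$ with parameter $\eta$ is $z^+=(x(y^+),y^+)$, where
$$x(y)=[\bar x-\eta(c+A^Ty)]_+,\qquad y^+=\bar y+\eta(Ax(y^+)-b).$$
Equivalently, $y^+$ minimizes $\frac12\|y-\bar y+\eta b\|^2+\frac12\|x(y)\|^2$. This function has the form
$$f(y)=\tfrac12\|y-y^\circ\|^2+\sum_{i=1}^n h_i(a_i^Ty+o_i),\qquad h_i(s)\in\{\tfrac12s^2,\ \tfrac12s_+^2\}. \tag{2}$$
We write $M$ for the matrix with rows $a_i^T$. For the proximal step, $M=-\eta A^T$.

**Lemma 1.** We have $\|z^+-\bar z\|\le\mathrm{dist}(\bar z,\mathcal Z^*)$ and $\rho_r(z^+)\le\mathrm{dist}(\bar z,\mathcal Z^*)/\eta$ for all $r>0$.

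*Proof.* The optimality conditions give, for every $\hat z\in\mathcal Z$,
$$\mathcal L(x^+,\hat y)-\mathcal L(\hat x,y^+)\le\eta^{-1}(\bar z-z^+)^T(z^+-\hat z).$$
For $\hat z\in\mathcal Z^*$ the left side is nonnegative, which gives the first claim. Maximizing over $W_r(z^+)$ gives the second. ∎

### 2.2 Self-Concordant Losses

**Definition 2.** A $C^2$ function $\phi:\mathbb R\to\mathbb R$ with $\phi''>0$ is *admissible* if its *radius* $r=(\phi'')^{-1/2}$ is 1-Lipschitz and at least 1.

The square $\frac12s^2$ is admissible, with $r\equiv1$. So is the *smoothed hinge*, defined up to a constant by
$$\phi'(s)=\tfrac12\big(s+\sqrt{s^2+4}\big).$$
Indeed, with $x=\phi'(s)$ we have $r=\sqrt{1+x^{-2}}$ and $dr/ds=-(1+x^2)^{-3/2}$. The smoothed hinge also satisfies
$$0\le\phi'(s)-s_+\le 2/(2+|s|). \tag{3}$$

Define the metric $\mathsf d_\phi(s,s')=\min\{1,|\int_s^{s'}dt/r(t)|\}$.

**Lemma 2.** Let $\phi$ be admissible and $\varrho=|s'-s|/r(s)$. Then
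$$D_\phi(s',s)+D_\phi(s,s')\ge\frac{\varrho^2}{1+\varrho},\qquad \tfrac12\min\{1,\varrho\}\le\mathsf d_\phi(s,s')\le4\sqrt{D_\phi(s',s)}.$$

*Proof.* Integrating $r(s+t)\le r(s)+|t|$ gives the first inequality. It also gives $\mathsf d_\phi\ge\min\{1,\log(1+\varrho)\}$ and
$$D_\phi(s',s)\ge\varrho-\log(1+\varrho)\ge\tfrac14\min\{1,\varrho\}^2.$$
If $\varrho\le\frac12$, then $r\ge r(s)/2$ between $s$ and $s'$. Hence $\mathsf d_\phi\le2\min\{1,\varrho\}$ in all cases. ∎

### 2.3 Sketching and Sampling

**Fact 1** ([25]). Let $\Omega$ have $d\ge C\varepsilon^{-2}\log(2/p)$ rows of independent random signs, where $\varepsilon\in(0,1)$. For any fixed $h$, with probability at least $1-p$, we have $\|\Omega h\|^2/d\in(1\pm\varepsilon)\|h\|^2$.

For a matrix $B$ with rows $B_i^T\in\mathbb R^{1\times m}$, the *ridge leverage scores* are $\sigma_i(B,\lambda)=B_i^T(B^TB+\lambda I)^{-1}B_i$. Since $s^2/(s^2+\lambda)\le s/\sqrt\lambda$ for $s\ge0$,
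$$\sum_i\sigma_i(B,\lambda)\le\|B\|_*/\sqrt\lambda. \tag{4}$$

**Fact 2.** Let $P_i$ be independent Poisson variables with means $\pi_i\ge C\sigma_i(B,\lambda)\log(2m/p)$. Let $\tilde B$ have rows $\sqrt{P_i/\pi_i}\,B_i^T$ for $P_i>0$. With probability at least $1-p$,
$$\tfrac12(B^TB+\lambda I)\preceq\tilde B^T\tilde B+\lambda I\preceq\tfrac32(B^TB+\lambda I). \tag{5}$$

This is the matrix Chernoff bound [26]: write each Poisson variable as a limit of binomials, and cut $\lambda I$ into small deterministic summands.

## 3 Restarted Method with Multiscale Momentum

### 3.1 Algorithm

The outer loop takes inexact proximal steps with $\eta=4/\alpha$. Each subproblem (2) is solved by restarting Algorithm 1 below on a rescaled and smoothed copy
$$F(y)=\tfrac12\|y-y^\circ\|^2+\Phi(y),\qquad\Phi(y)=\sum_i\phi_i(a_i^Ty).$$
Here each $\phi_i$ is admissible with radius $r_i$, and $\phi_i'$ and $r_i$ can be evaluated in constant time. For an integer $N\ge200$, we require
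$$M\text{ has at most }N\text{ rows},\qquad\|M\|_*\le N/100,\qquad\|a_i\|^2\le N. \tag{6}$$
The *quadratic case* is the case in which $r_i\equiv1$ for all $i$.

**Momentum.** Let $T$ be the smallest power of two with $T\ge10^4N(1+\log_2T)$, and let $\Lambda=1+\log_2T$. Then $T=\Theta(N\Lambda)$ and $\Lambda=\Theta(\log N)$. For $j\ge1$, let $\bar\jmath$ be the smallest power of two that is at least $j$. Define
$$k_j=\frac N{\bar\jmath^{\,2}}\min\Big\{1,\frac T{\bar\jmath}\Big\},\qquad(\partial y)_t=\sum_{j\ge1}k_j(y_t-y_{t-j}).$$
The weights are nonincreasing. For every power of two $\tau\le T$,
$$k_\tau=\frac N{\tau^2},\qquad k_{2j}\ge\frac{k_j}8,\qquad\sum_{j\ge\tau}k_j\le\frac{2N}\tau,\qquad\mu:=\sum_jjk_j\le2N\Lambda. \tag{7}$$

**Gradient decomposition.** A *dyadic interval* is a set of integers $I=(u-\tau,u]$, where $\tau$ is a power of two and $u$ is a positive multiple of $\tau$. Let $\mathcal I$ consist of those with $u<T$. Let $I^+$ be the dyadic interval of length $2\tau$ that contains $I$. Put
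$$\gamma_I(t)=\min\{1,(t-u+1)_+/\tau\},\qquad\chi_I=\gamma_I-\gamma_{I^+},\qquad\Delta_I=\nabla\Phi(y_u)-\nabla\Phi(y_{u-\tau}).$$
The function $\chi_I$ takes values in $[0,1]$, is $1/\tau$-Lipschitz, and is supported in $[u,u+3\tau-2]$. Each $\Delta_I$ with $\tau>1$ is the sum of the increments over the two halves of $I$. Telescoping over lengths therefore gives
$$\nabla\Phi(y_t)=\nabla\Phi(y_0)+\sum_{I\in\mathcal I}\chi_I(t)\Delta_I\qquad(t<T). \tag{8}$$

Each row carries a weight $w_i\le1$. To *refresh* row $i$ at time $t$ is to set $w_i=1/r_i(a_i^Ty_t)$. Let $\beta=C_1\Lambda^6$, where $C_1$ is a sufficiently large absolute constant.

**Algorithm 1 (one epoch).** Given $y_0$, set $y_t=y_0$, $v_t=0$ and $\hat g_t=\nabla F(y_0)$ for $t\le0$. Refresh every row at time 0. For $t=1,\dots,T$:

1. Compute $v_t$ and then $y_t$ from the explicit equations
$$(\partial v)_t+v_t=-(2\hat g_{t-1}-\hat g_{t-2}),\qquad(\partial y)_t=v_t.$$
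If $t=T$, return $y^{\rm out}=\frac1T\sum_{t'=1}^Ty_{t'}$.

2. For each $I=(t-\tau,t]\in\mathcal I$, let $B_I^-$ have row $w_ia_i^T$ if $i$ has not yet been refreshed during $I$, and a zero row otherwise. Let $q_I^-=B_I^-(y_t-y_{t-\tau})$. Then refresh every $i$ with $|q^-_{I,i}|>1/(4\Lambda)$ for some such $I$.

3. For each such $I$, call $i$ *quiet* if it was not refreshed during $I$. Let $B_I$ be $B_I^-$ with the non-quiet rows set to zero, and let $q=B_I(y_t-y_{t-\tau})$. Choose scores $\ell_i\ge\sigma_i(B_I,N^2/\tau^2)$; in the quadratic case take $\ell_i=0$ instead. Draw independent Poisson variables $P_i$ with means $\pi_i=\beta(q_i^2+\ell_i)$. With $\delta_i=\phi_i'(a_i^Ty_t)-\phi_i'(a_i^Ty_{t-\tau})$, set
$$\hat\Delta_I=\sum_{i\text{ not quiet}}\delta_ia_i+\sum_{i\text{ quiet},\ P_i>0}\frac{P_i}{\pi_i}\delta_ia_i.$$

4. Set $\hat g_t=y_t-y^\circ+\nabla\Phi(y_0)+\sum_I\chi_I(t)\hat\Delta_I$.

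Section 4 implements steps 2 and 3 without forming $q_I^-$ or $q$.

Suppose row $i$ is refreshed at $t_0$ and not during $(t_0,t]$, where $t<T$. This interval is a disjoint union of at most $2\Lambda$ dyadic intervals, and the row passed the test in step 2 on each. Hence
$$w_i|a_i^T(y_t-y_{t_0})|\le\tfrac12,\qquad\tfrac12\le w_i\,r_i(a_i^Ty_t)\le\tfrac32. \tag{9}$$

### 3.2 Convergence Guarantees for Standard-Form LP

**Theorem 1.** Consider (1) with $m\le n$, under Assumptions 1 and 2. Let $\epsilon\in(0,R_0/2]$, $\delta\in(0,\frac12)$ and $J=\lceil\log_2(R_0/\epsilon)\rceil$. There is a randomized algorithm that always stops within
$$\widetilde{\mathcal O}\big(m(n+\kappa)\big)\cdot J\log(J/\delta)$$
operations and, with probability at least $1-\delta$, returns $z\in\mathcal Z$ with $\mathrm{dist}(z,\mathcal Z^*)\le\epsilon$.

**Remark 1.** Suppose $n=m^{5/4}$, $\kappa_2=m^{1/4}$ and $\kappa_F=\Theta(\sqrt m\,\kappa_2)$. The first four rows of Table 1 are $m^{2.5}$, $m^{2.5}$, $m^{2.375}$ and $m^{2.5}$. Matrix multiplication time in dimension $n$ is also at least $m^{2.5}$. Theorem 1 gives $m^{2.25}$, which is the size of $A$.

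**Theorem 2.** Consider (2) under Assumption 2, where either $m\le n$ or every $h_i$ is the square. Suppose $y_0$, $\nu\ge\|M\|_*$ and a positive $G_0\ge f(y_0)-\min f$ are given. For any integer $J\ge1$ and $\delta\in(0,\frac12)$, a point with $f(y)-\min f\le2^{-J}G_0$ can be found with probability at least $1-\delta$ in
$$\widetilde{\mathcal O}\big(m(1+n+\nu)\big)\cdot J\log(J/\delta)$$
operations.

Both theorems follow from a guarantee for one epoch, proved in Section 4.

**Proposition 1.** Assume (6), and assume either $m\le N$ or the quadratic case. Let $G=10^3N\log N$ and suppose $F(y_0)-\min F\le2G$. Algorithm 1 has an implementation that always stops within $\widetilde{\mathcal O}(mN)$ operations and achieves $F(y^{\rm out})-\min F\le G/10$ with probability at least $\frac12$.

*Proof of Theorem 2.* Let $N=2n+\lceil100\nu\rceil+200$. Replace term $i$ by $n_i=\max\{1,\lceil\|a_i\|^2/N\rceil\}$ copies with data $(a_i,o_i)/\sqrt{n_i}$. This changes neither $f$ nor $M^TM$, and it leaves at most $n+\nu^2/N\le N$ rows. Thus (6) holds.

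It suffices to halve a known bound on the gap with probability $\frac12$. We can then repeat each halving $\mathcal O(\log(J/\delta))$ times and keep the point with the least value of $f$.

The function $f$ is positively homogeneous of degree two in $(y,y^\circ,o)$, so we may rescale the known bound to equal $G$. Form $F$ by smoothing every hinge. By (3), the difference $\Gamma=F-f$ satisfies $\|\nabla\Gamma\|\le N^{3/2}$ and
$$|\Gamma(y)-\Gamma(y')|\le4N\log\big(1+\sqrt N\|y-y'\|\big).$$
The right side is at most $12N\log N\le G/50$ whenever $\|y-y'\|\le3N^{3/2}$.

Let $y_f$ and $y_F$ be the two minimizers. Strong convexity gives $\|y_f-y_F\|\le N^{3/2}$ and $\|y_0-y_f\|\le\sqrt{2G}\le N^{3/2}$. Hence $F(y_0)-F(y_F)\le2G$, and Proposition 1 applies. If it succeeds, then $\|y^{\rm out}-y_F\|\le N^{3/2}$, and so
$$f(y^{\rm out})-f(y_f)\le G/10+G/50\le G/2.\qquad∎$$

*Proof of Theorem 1.* Let $\eta=4/\alpha$, $\nu=4\kappa$, $L=1+\nu^2$ and $R_l=2^{-l}R_0$. We maintain
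$$\mathrm{dist}(z^l,\mathcal Z^*)\le R_l,\qquad\|z^l-z^0\|\le\tfrac52(R_0-R_l).$$
Let $z^+$ be the proximal step from $z^l$. By Lemma 1, $\|z^+-z^l\|\le R_l$, so $z^+\in W_{3R_0}(z^0)$. Sharpness and Lemma 1 then give $\mathrm{dist}(z^+,\mathcal Z^*)\le R_l/4$.

The subproblem is $L$-smooth, so its gap at $y^l$ is at most $LR_l^2/2$. Use Theorem 2, with failure probability $\delta/J$ and $\mathcal O(\log(2L))$ halvings, to reach a point $y$ with gap at most $R_l^2/(32L)$. Set $z^{l+1}=(x(y),y)$. Then
$$\|z^{l+1}-z^+\|^2\le L\|y-y^+\|^2\le R_l^2/16,$$
and both invariants hold for $l+1$. A union bound over $J$ steps finishes the proof. ∎

### 3.3 Convergence Guarantees for One Epoch

In this subsection and in Section 4, translate so that $F$ has minimizer $0$ and minimum $0$. Write $D=D_F$, $g_t=\nabla F(y_t)$ and $\xi_I=\hat\Delta_I-\Delta_I$.

Put $\tilde\chi_I(t)=2\chi_I(t-1)-\chi_I(t-2)$. For $I=(u-\tau,u]$, this function is supported in $[u+1,u+3\tau]$, bounded by 2 in absolute value, and $3/\tau$-Lipschitz. Let $d_t=g_t-g_{t-1}$ for $1\le t\le T$, and $d_t=0$ otherwise. By (8), for $1\le t\le T$,
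$$(\partial v)_t+v_t=-g_t-e_t,\qquad v_t=(\partial y)_t,\qquad e_t=d_{t-1}-d_t+\sum_{I\in\mathcal I}\tilde\chi_I(t)\xi_I. \tag{10}$$
For the analysis only, continue the sequence to all $t>T$ by (10). Each new $y_t$ solves a strongly monotone equation, so it is well defined. The sequence $e$ has finite support.

For a sequence $z$, let $\mathsf Q(z)=\sum_jk_j\sum_{t\in\mathbb Z}\|z_t-z_{t-j}\|^2$. Define
$$\mathsf D^\pm=\sum_jk_j\sum_{t\ge1}D(y_{t\pm j},y_t),\qquad\mathsf E=\sum_{t\ge1}\big(F(y_t)+\|v_t\|^2\big)+\mathsf D^-+\mathsf D^++\mathsf Q(v)+\mathsf Q(y).$$

**Proposition 2.** Under (6), $\ \mathbb E[\mathsf E]\le T\big(F(y_0)/100+N\big)$.

The proof uses three lemmas. Write $\langle z,z'\rangle=\sum_{t\ge1}z_t^Tz'_t$. Let $\mathcal H$ be the Hilbert space of sequences indexed by $t\ge1$ with norm
$$\|z\|_{\mathcal H}^2=\langle z,z\rangle+\sum_{1\le t<t'}k_{t'-t}\|z_t-z_{t'}\|^2.$$
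Define $(\partial^*y)_t=\sum_jk_j(y_t-y_{t+j})$ and the test sequence
$$\psi=4v+\partial^*y+y.$$

**Lemma 3.** The energy $\mathsf E$ is finite, and
$$\tfrac12\mathsf E\le5\mu F(y_0)-\langle e,\psi\rangle,\qquad\|\psi\|_{\mathcal H}\le7\sqrt{\mathsf E},\qquad\|\dot y\|_{\mathcal H}\le2\sqrt{\mathsf E}/N,$$
where $\dot y_t=y_t-y_{t-1}$.

*Proof.* Let $V\ge0$ be convex and differentiable, and let $z$ be constant on $t\le0$. Summing the identity
$$\nabla V(z_t)^T(z_t-z_{t-j})=V(z_t)-V(z_{t-j})+D_V(z_{t-j},z_t)$$
gives, for every horizon $T'$,
$$\sum_{t=1}^{T'}\nabla V(z_t)^T(\partial z)_t\ge\sum_jk_j\sum_{t=1}^{T'}D_V(z_{t-j},z_t)-\mu V(z_0). \tag{11}$$

*Summability.* Let $z=v+y$, so that $\partial z=-g-e$ on $t\ge1$. Apply (11) to $(\frac12\|\cdot\|^2,z)$ and to $(F,y)$. This gives
$$\sum_{t=1}^{T'}F(y_t)\le\sum_{t=1}^{T'}g_t^T(z_t-v_t)\le\tfrac\mu2\|y_0\|^2+\mu F(y_0)-\sum_{t=1}^{T'}e_t^Tz_t.$$
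The right side is bounded in $T'$. Thus $y$ and $g$ are square summable on $t\ge1$, and $\dot y\in\ell_2(\mathbb Z)$. Both $v$ and $\partial^*y$ are convolutions of $\dot y$ with summable kernels, so they also lie in $\ell_2(\mathbb Z)$.

*Linear terms.* The Fourier symbol of $\partial$ is $p(\theta)=\sum_jk_j(1-e^{-\mathrm ij\theta})=|p|e^{\mathrm i\varphi}$, with $\cos\varphi\ge0$. The transform of $\partial^*y$ is $\bar p/p$ times that of $v$. Hence these two sequences have the same $\ell_2(\mathbb Z)$ norm and the same value of $\mathsf Q$.

Both $v$ and $\partial v$ vanish on $t\le0$. Parseval's identity and $\cos3\varphi\ge-3\cos\varphi$ therefore give
$$\langle\partial v,\partial^*y\rangle\ge-3\langle\partial v,v\rangle.$$
We also have $\langle\partial v,y\rangle=\langle v,\partial^*y\rangle\ge-\langle v,v\rangle$. By (11), $\langle\partial v,v\rangle\ge\frac12\mathsf Q(v)$ and $\langle v,y\rangle\ge\frac12\mathsf Q(y)-\mu F(y_0)$. Together,
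$$\langle\partial v+v,\psi\rangle\ge\tfrac12\mathsf Q(v)+2\langle v,v\rangle+\tfrac12\mathsf Q(y)-\mu F(y_0).$$

*Gradient terms.* By (11), $\langle g,v\rangle\ge\mathsf D^--\mu F(y_0)$. Telescoping forward gives
$$\langle g,\partial^*y\rangle=\mathsf D^++\sum_jk_j\sum_{t=1}^jF(y_t)\ge\mathsf D^+.$$
Convexity gives $\langle g,y\rangle\ge\sum_{t\ge1}F(y_t)$. Pairing (10) with $\psi$ now proves the first inequality and the finiteness of $\mathsf E$.

*Norms.* We have $\|v\|_{\mathcal H}^2\le\mathsf E$, $\|\partial^*y\|_{\mathcal H}^2\le\mathsf E$ and $\|y\|_{\mathcal H}^2\le2\mathsf E$. This bounds $\|\psi\|_{\mathcal H}$.

Finally, $v_t=\sum_{l\ge0}K_l\dot y_{t-l}$, where
$$K_l=\sum_{j>l}k_j=\sum_j(k_j-k_{j+1})(j-l)_+.$$
Nonnegativity of the Fejér kernels gives $\sum_{l\ge0}K_l\cos l\theta\ge K_0/2\ge N/2$. So the transform of $\dot y$ is at most $2/N$ times that of $v$ in norm, at every frequency. This gives the last claim. ∎

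The next lemma passes from sums over all pairs of times to individual times.

**Lemma 4.** Let $(z_t)$ lie in a space with pseudometric $\mathsf d$, and let $\tau\le T$ be a power of two. Then
$$\mathsf d(z_a,z_{a+\tau})^2\le\frac{16\Lambda^2}N\Sigma,\qquad\Sigma=\sum_{a\le t<t'\le a+\tau}k_{t'-t}\,\mathsf d(z_t,z_{t'})^2.$$
Moreover, every $z\in\mathcal H$ satisfies $\|z_a\|\le2\Lambda\|z\|_{\mathcal H}/\sqrt N$ for all $a\ge1$.

*Proof.* For $0\le l\le\log_2\tau$, choose independent uniform integers $t_l\in[a,a+2^l)$ and $t'_l\in(a+\tau-2^l,a+\tau]$. Consider the path
$$a=t_0,\ t_1,\ \dots,\ t_{\log_2\tau},\ t'_{\log_2\tau},\ \dots,\ t'_0=a+\tau.$$
By (7), each link equals a given unordered pair of distinct times $\{t,t'\}$ with probability at most $4k_{|t-t'|}/N$. Its expected length is thus at most $2\sqrt{\Sigma/N}$. There are fewer than $2\Lambda$ links, which proves the first claim.

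For the second, take $\tau=T$ and use the first half of the path. It has $\Lambda-1$ links, and its endpoint has expected norm at most $\|z\|_{\mathcal H}/\sqrt T$. ∎

Order the intervals as they are processed. Let $\mathbb E_I$ denote expectation conditional on everything that precedes the Poisson draw for $I$.

**Lemma 5.** Let $\vartheta=c_0/\Lambda^2$ for a constant $c_0>0$, and let $C_1$ be large enough in terms of $c_0$. For $I$ of length $\tau$, there is a decomposition $\xi_I=B_I^T\zeta_I+\xi_I'$ with $\mathbb E_I\zeta_I=0$, $\mathbb E_I\xi_I'=0$ and
$$\mathbb E_I\Big[\|\zeta_I\|^2+\frac{\tau^2}{N^2}\|\xi_I'\|^2\Big]\le\frac{C\tau}\beta.$$
Outside the quadratic case, $\|\zeta_I\|_\infty\le\vartheta/4$ also holds surely.

*Proof.* Write $B=B_I$, $\lambda=N^2/\tau^2$ and $\Pi=B(B^TB+\lambda I)^{-1}B^T$. Since $w_i\le1$, we have $\|B\|_*\le N$, and (4) gives $\operatorname{tr}\Pi\le\tau$.

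For a quiet row, (9) and the Lipschitz property of $r_i$ give $|\delta_i|\le4w_i|q_i|$. Hence $\xi_I=B^T\zeta^0$, where
$$\zeta_i^0=(P_i/\pi_i-1)\,\delta_i/w_i$$
for quiet $i$ with $\pi_i>0$, and $\zeta_i^0=0$ otherwise. These coordinates are independent and centered, with variance at most $16/\beta$.

Let $h=(B^TB+\lambda I)^{-1}B^T\zeta^0$ and $X=Bh=\Pi\zeta^0$. Then $\xi_I=B^TX+\lambda h$, and
$$\mathbb E_I\big[\|X\|^2+\lambda\|h\|^2\big]=\mathbb E_I\big[(\zeta^0)^T\Pi\zeta^0\big]\le16\tau/\beta.$$
In the quadratic case, take $\zeta_I=X$ and $\xi_I'=\lambda h$.

Otherwise, $|\Pi_{ji}|\le\sqrt{\Pi_{ii}}\le\sqrt{\ell_i}$. Thus $X_j=\sum_i\upsilon_i(P_i-\pi_i)$, where
$$|\upsilon_i|\le\frac{4|q_i|\sqrt{\ell_i}}{\beta(q_i^2+\ell_i)}\le\frac2\beta,\qquad\sum_i\pi_i\upsilon_i^2\le\frac{16}\beta.$$
Since $e^s-1-s\le s^2$ for $|s|\le1$, we get $\mathbb E_I\exp(\pm\sqrt\beta X_j)\le e^{16}$.

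Let $X'$ be $X$ clipped coordinatewise to $[-\vartheta/8,\vartheta/8]$. For large $C_1$,
$$\mathbb E_I(X_j-X_j')^2\le\frac C\beta e^{-\vartheta\sqrt\beta/8}\le\frac C{\beta T^3}.$$
Take $\zeta_I=X'-\mathbb E_IX'$ and $\xi_I'=\lambda h+B^T(X-\zeta_I)$. Then $\mathbb E_I\|\zeta_I\|^2\le\mathbb E_I\|X\|^2$. The vector $X-\zeta_I$ is the centered version of $X-X'$, and $\|B\|_2^2/\lambda\le T^2$. So the extra term in $\xi'_I$ contributes at most $C/\beta$. ∎

*Proof of Proposition 2.* By (10) and Lemma 5, the term $-\langle e,\psi\rangle$ splits into three parts.

*Extrapolation error.* The function $F$ is $L$-smooth with $L=1+\|M\|_2^2\le N^2/8000$, so $\|d_t\|^2\le2LD(y_{t-1},y_t)$. Since $k_1=N$,
$$\sum_{t\ge1}(d_t-d_{t-1})^T\psi_t=\sum_{t=1}^Td_t^T(\psi_t-\psi_{t+1})\le\frac{\sqrt{2L\mathsf D^-}}N\|\psi\|_{\mathcal H}\le\frac{\mathsf E}8.$$

*The noise $\xi_I'$.* Consider the functional $\mathcal R_I(z)=\sum_t\tilde\chi_I(t)\,z_t^T\xi_I'$ on $\mathcal H$. By Lemma 4, its norm is at most $12\tau\Lambda\|\xi_I'\|/\sqrt N$. These functionals are martingale differences in the dual Hilbert space. Since $\sum_{I\in\mathcal I}|I|\le T\Lambda$, their sum $\mathcal R$ satisfies
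$$\mathbb E\|\mathcal R\|^2\le CNT\Lambda^3/\beta,\qquad|\mathcal R(\psi)|\le\mathsf E/8+98\|\mathcal R\|^2.$$

*The noise $B_I^T\zeta_I$.* Fix $I=(u-\tau,u]$. Summation by parts gives
$$\sum_t\tilde\chi_I(t)\psi_t=\sum_{t\in\mathbb Z}\omega_ty_t,\qquad\omega=4\partial^*\tilde\chi_I+\partial\tilde\chi_I+\tilde\chi_I.$$
We claim that
$$|\omega_t|\le C\Lambda\tau\,k_{t-u'}\quad(t>u,\ u'\in I),\qquad\sum_{t>u}|\omega_t|\le CN\Lambda. \tag{12}$$

For $u<t\le u+6\tau$, the Lipschitz bound gives $|\omega_t|\le15\mu/\tau+2\le CN\Lambda/\tau$. In this range $k_{t-u'}\ge k_{8\tau}\ge8^{-3}N/\tau^2$.

For $t>u+6\tau$, we have $\omega_t=-\sum_{t'}k_{t-t'}\tilde\chi_I(t')$. Every contributing $t'$ has $t-t'\ge(t-u')/4$, so $k_{t-t'}\le64k_{t-u'}$. This proves the first part of (12). The second follows by taking $u'=u-\tau+1$ and using (7).

Now write
$$\sum_t\omega_ty_t=p_I+\frac1\tau\sum_{u'\in I}\sum_{t>u}\omega_t(y_t-y_{u'}),$$
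where $p_I$ is a fixed linear combination of $y_0,\dots,y_u$. The noises have bounded conditional second moments and the recursion is Lipschitz, so $p_I$ is square integrable. Hence $\mathbb E[\zeta_I^TB_Ip_I]=0$.

For $0\le a\le\vartheta/2$ and $\varrho\ge0$, the cases $\varrho\le1$ and $\varrho\ge1$ show that
$$a\varrho\le\vartheta\frac{\varrho^2}{1+\varrho}+\frac{a^2}{2\vartheta}.$$
Apply this to each quiet row, with $a=2|\zeta_{I,i}|$ and $\varrho=|a_i^T(y_t-y_{u'})|/r_i(a_i^Ty_{u'})$. By (9) and Lemma 2,
$$|\zeta_I^TB_I(y_t-y_{u'})|\le\vartheta\big[D(y_t,y_{u'})+D(y_{u'},y_t)\big]+2\|\zeta_I\|^2/\vartheta. \tag{13}$$
In the quadratic case the two scalar divergences sum to $\varrho^2$. There (13) follows from Young's inequality, with no restriction on $\zeta_I$.

Each $u'\ge1$ belongs to at most $\Lambda$ intervals. By (12) and (13), this part of the error is at most
$$-\sum_I\zeta_I^TB_Ip_I+C\Lambda^2\vartheta(\mathsf D^-+\mathsf D^+)+\frac{CN\Lambda}\vartheta\sum_I\|\zeta_I\|^2.$$
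Choose $c_0$ so that the middle term is at most $\mathsf E/8$. The last term then has expectation at most $CNT\Lambda^4/\beta$.

Insert the three bounds into Lemma 3, subtract $3\mathsf E/8$, and take expectations:
$$\mathbb E[\mathsf E]\le40\mu F(y_0)+CNT\Lambda^4/\beta.$$
Since $40\mu\le T/100$, the claim holds for large $C_1$. ∎

## 4 Implementing the Stochastic Oracle

### 4.1 Total Movement of the Slacks

**Lemma 6.** If $\mathsf E=\widetilde{\mathcal O}(N^2)$, then $\sum_{I\in\mathcal I}\|q_I^-\|^2$ and the number of refreshes are both $\widetilde{\mathcal O}(N)$.

*Proof.* Lemmas 3 and 4, together with (6), give
$$\max_{i,t}|a_i^T\dot y_t|\le\varkappa:=4\Lambda\sqrt{\mathsf E}/N=\widetilde{\mathcal O}(1).$$
Consider a nonzero row of $B_I^-$, where $I=(u-\tau,u]$. The bounds (9) hold at times $u-\tau$ and $u-1$. Therefore $|q^-_{I,i}|\le1+\varkappa$, and also
$$|q^-_{I,i}|\le2|a_i^T(y_u-y_{u-\tau})|/r_i(a_i^Ty_{u-\tau}).$$

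Define the pseudometric $\mathsf d(y,y')=\big(\sum_i\mathsf d_{\phi_i}(a_i^Ty,a_i^Ty')^2\big)^{1/2}$. Lemma 2 gives
$$\|q_I^-\|\le2(2+\varkappa)\,\mathsf d(y_{u-\tau},y_u),\qquad\mathsf d(y,y')^2\le16D(y,y').$$
A pair of distinct times lies in $[u-\tau,u]$ for at most one interval of each length. Lemma 4 now yields
$$\sum_I\|q_I^-\|^2\le C(2+\varkappa)^2\Lambda^3\,\mathsf D^-/N=\widetilde{\mathcal O}(N).$$
Every refresh after time 0 contributes at least $1/(4\Lambda)^2$ to this sum. ∎

### 4.2 Detection and Sampling

We need two queries to a matrix $B$ with at most $N$ rows.

- $\mathrm{Heavy}(h)$ lists all $i$ with $|B_i^Th|>1$.
- $\mathrm{Sample}(h)$ lists the nonzero entries of a vector of independent Poisson variables with means $(B_i^Th)^2$.

The construction follows [12, 13, 14].

**Lemma 7.** Consider at most $Q$ adaptive queries, interleaved with row updates, where the queries and updates depend on the data structure only through its answers. Up to powers of $\log(NQ/p)$, initialization costs $mN$ and an update costs $m$. The answers can be coupled with exact answers so that, with probability at least $1-p$, they all agree and each query costs $m(1+\|Bh\|^2)$, up to the same factors.

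*Proof.* Place the rows at the leaves of a balanced binary tree. Fix a scaled sign matrix $\Omega$ as in Fact 1, with $\varepsilon=1/(10\Lambda)$. At the node with row set $S$, store $\Omega B_S$, where $B_S$ keeps the rows in $S$ and sets the others to zero. The initialization and update costs follow.

Suppose that all estimates $\hat n_S=\|\Omega B_Sh\|^2$ lie in $(1\pm\varepsilon)\|B_Sh\|^2$.

For Heavy, descend through the nodes with $\hat n_S>\frac12$, and check the leaves exactly. This visits $\mathcal O(1+\|Bh\|^2)$ nodes at each depth.

For Sample, draw a Poisson number of proposals with mean $4\hat n_{\rm root}$. Each proposal descends from the root, choosing children in proportion to their estimates. It reaches leaf $i$ with a known probability $\hat p_i\ge(B_i^Th)^2/(2\|Bh\|^2)$. Accept it with probability
$$(B_i^Th)^2/(4\hat n_{\rm root}\hat p_i)\le1.$$
By Poisson thinning, the accepted counts have exactly the required law. Poisson tail bounds limit every query to $C(\|Bh\|^2+\log(2Q/p))$ proposals, except with total probability $p/2$.

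Thus, while the estimates are accurate, the law of the answers does not depend on $\Omega$. Couple the run with an exact run that is independent of $\Omega$, so that they agree until the first inaccurate estimate. Fact 1, with a union bound over nodes and over the queries of the exact run, makes the probability of an inaccurate estimate at most $p/2$. ∎

### 4.3 Leverage Scores

The quadratic case of Algorithm 1 uses no scores. We can therefore use that case to compute the scores needed in the general case.

**Lemma 8.** Assume Theorem 2 for square losses. Let $m\le N$ and $\|B\|_*\le N$, and let $\tau\le T$ be a power of two. Given Sample queries with the costs of Lemma 7, we can find $\widetilde{\mathcal O}(1)$ vectors $h_l$ in $\widetilde{\mathcal O}(m\tau)$ operations such that, with probability at least $1-T^{-2}$,
$$\sigma_i(B,N^2/\tau^2)\le\sum_l(B_i^Th_l)^2\le9\,\sigma_i(B,N^2/\tau^2)\qquad\text{for all }i.$$

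*Proof.* We obtain such estimates for $\lambda=N^2,N^2/4,\dots,N^2/\tau^2$ in turn. Each randomized step is run with failure probability $T^{-C}$.

First we find a matrix $\tilde B$ satisfying (5). For $\lambda=N^2$, the empty matrix works. For later values, $\sigma_i(B,\lambda)\le4\sigma_i(B,4\lambda)$. So Fact 2 applies with means equal to $C\Lambda$ times the previous estimates. Sums of Sample queries generate these counts. By (4), $\tilde B$ has $n'=\widetilde{\mathcal O}(\tau)$ rows with high probability.

By (5), $\tilde B^T\tilde B\preceq\frac32B^TB+\frac\lambda2I$. Comparing the at most $n'$ nonzero singular values gives
$$\|\tilde B\|_*/\sqrt\lambda\le2\tau+n'.$$

Let $Z$ be $\tilde B$ stacked on $\sqrt\lambda I$, and put $\hat H=Z^TZ$. Draw $d=\mathcal O(\Lambda)$ random sign vectors $s_l$, and let $x_l=\hat H^{-1}Z^Ts_l$. The vector $x_l$ minimizes
$$\tfrac12\|x-Z^Ts_l/\lambda\|^2+\tfrac12\|\tilde Bx/\sqrt\lambda\|^2.$$
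The gap at $x$ is $\|Z(x-x_l)\|^2/(2\lambda)$, and at $x=0$ it is at most $(n'+m)/(2\lambda)$. Theorem 2 for square losses therefore finds $\tilde x_l$ with $\|Z(\tilde x_l-x_l)\|\le0.1$ in $\widetilde{\mathcal O}(m\tau)$ operations.

Let $\hat\sigma_i=\|Z\hat H^{-1}B_i\|^2$, which lies in $[\frac23,2]\,\sigma_i(B,\lambda)$ by (5). By Fact 1, the root mean square of $B_i^Tx_l$ over $l$ lies in $(1\pm0.1)\sqrt{\hat\sigma_i}$ for all $i$. Replacing $x_l$ by $\tilde x_l$ changes it by at most $0.1\sqrt{\hat\sigma_i}$. The vectors $h_l=\sqrt{3/d}\,\tilde x_l$ thus give the required estimates. ∎

### 4.4 Total Cost

*Proof of Proposition 1.* We first carry out the argument in the quadratic case, omitting all scores. This establishes Theorem 2 for square losses, and hence Lemma 8. We then repeat it in the general case.

For each length $\tau$, keep one structure from Lemma 7. When a row is refreshed, set it to zero in every structure and add it to a list for each length. When an interval has been processed, reinstall the rows on its list with their current weights. The structure then holds $B_I^-$ in step 2 and $B_I$ in step 3. Store all iterates and their prefix sums.

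Step 2 is one Heavy query per interval. For step 3, take $\ell_i=\sum_l(B_{I,i}^Th_l)^2$ from Lemma 8. The counts $P_i$ are then sums of the answers to $\widetilde{\mathcal O}(1)$ Sample queries.

Compare the implementation with an ideal run. The ideal run receives exact answers, and it substitutes the exact scores whenever Lemma 8 fails. Proposition 2 applies to it. By Markov's inequality, with probability at least $\frac34$,
$$\mathsf E\le4T(G/50+N)\le TG/10.$$
On this event, convexity gives $F(y^{\rm out})\le\mathsf E/T\le G/10$, and Lemma 6 applies.

There are fewer than $2T$ intervals and $\widetilde{\mathcal O}(N)$ queries. By Lemmas 7 and 8, except with probability $\frac1{10}$, the two runs agree and the stated query costs hold. The work is then as follows.

- Initialization costs $\widetilde{\mathcal O}(mN)$.
- Steps 1 and 4 cost $\mathcal O(m\Lambda)$ per iteration. The weights $k_j$ are constant on dyadic ranges, and their tail beyond $T$ is a geometric series multiplying the constant history. At most three intervals of each length have $\chi_I(t)\ne0$.
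- Each refresh causes $\mathcal O(\Lambda)$ row updates and exact terms. By Lemma 6, the total cost is $\widetilde{\mathcal O}(mN)$.
- For an interval of length $\tau$, the scores cost $\widetilde{\mathcal O}(m\tau)$ and satisfy $\sum_i\ell_i\le9\tau$. Detection and sampling therefore cost $\widetilde{\mathcal O}(m(\tau+\|q_I^-\|^2))$. By Lemma 6, the sum over $\mathcal I$ is $\widetilde{\mathcal O}(mN)$.

If the implementation exceeds this budget or meets an undefined operation, it returns $y_0$. It succeeds with probability at least $\frac34-\frac1{10}>\frac12$. ∎

## 5 Conclusions

In exact arithmetic, and given bounds on its parameters, a sharp standard-form LP can be solved in $\widetilde{\mathcal O}(mn+m\|A\|_*/\alpha)$ operations per bit of accuracy. Sign constraints therefore do not prevent the dependence on the smaller dimension and on the average singular value that was known for least squares. It remains open whether $mn$ can be replaced by $\mathrm{nnz}(A)$, and whether the logarithmic overhead can be made small enough for practice.

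## References

[1] H. Lu and J. Yang. Nearly optimal linear convergence of stochastic primal-dual methods for linear programming. arXiv:2111.05530.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.

[3] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

[4] C. Song, C. Y. Lin, S. J. Wright and J. Diakonikolas. Coordinate linear variance reduction for generalized linear programming. *NeurIPS*, 2022.

[5] Y. Carmon, Y. Jin, A. Sidford and K. Tian. Coordinate methods for matrix games. *FOCS*, 2020.

[6] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[7] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

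[8] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[9] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

[10] M. Dereziński, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.

[11] M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. *SODA*, 2026.

[12] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[13] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

[14] S. Dong, Y. T. Lee and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. *STOC*, 2021.

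[15] M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.

[16] Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[17] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.

[18] B. Chen and P. T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 1993.

[19] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.

[20] H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

[21] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[22] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

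[23] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[24] M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

[25] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. System Sci.*, 2003.

[26] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
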